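\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Counting Proof of Throughput-Optimal Index Scheduling over ON/OFF Channels under an Average Transmission Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit downlink scheduling over independent, positively correlated Markovian ON/OFF channels that are observed only through ARQ feedback, with a limit on the long-term average number of transmissions. Ouyang, Eryilmaz and Shroff showed that a frame-based policy, which multiplies queue lengths by Whittle's indices, supports any arrival rate inside the stability region once its truncation level and frame length are large. We give a short proof of their theorem, for the same policy (with a misprint in the index corrected) and the same margin. Arrivals are i.i.d., independent across users, and have finite second moments. Stability means convergence in distribution at each fixed position in the frame. The proof uses the concavity of the belief curve and two linear relations between the numbers of ACKs and NACKs. It needs no indexability theorem, optimal policy or concentration inequality, and it gives an explicit sufficient frame length.
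\end{abstract}

\section{Introduction}

A wireless scheduler that sees the current channel states can stabilize its queues by favoring long queues with good channels \cite{TE}. With ARQ feedback, it learns the state of a channel only after using it. If the channel has memory, each transmission then both carries data and informs later decisions, and a slot-by-slot argument no longer suffices.

For Markovian ON/OFF channels with one transmission per slot, Li and Neely \cite{LN} gave inner and outer bounds on the stability region. Jagannathan et al.\ \cite{JMMM} approached its boundary by solving a linear program in each frame. The backlogged problem is a restless bandit in the sense of Whittle \cite{Whittle}. Its indexability and index were obtained in \cite{LZ}\cite{LDF}, and a recent treatment of the average-reward case is in \cite{NM}.

Ouyang, Eryilmaz and Shroff \cite{OES} limited only the \emph{average} number of transmissions, and proved that a queue-weighted index policy is then throughput-optimal. Their proof has seven lemmas. It builds an optimal backlogged policy from \cite{LZ}\cite{OES12}, compares its thresholds with those of a truncated model, bounds the effect of reducing the budget, and passes to finite frames by a concentration inequality for Markov chains \cite{GO}. Their later work \cite{OES14} builds on this analysis. We know of no other proof.

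In this work we prove the theorem by counting ACKs and NACKs. The closest earlier argument is that of Guha, Munagala and Shi \cite[Sec.~2]{GMS} for the backlogged problem. Their linear program has two steady-state constraints per channel, and its dual places a line above the concave belief curve. Our Lemma~\ref{lem:line} is a finite-horizon form of weak duality for that program, with an explicit dual solution. Our Lemma~\ref{lem:count} uses finite-horizon forms of the two constraints, and its second part bounds beliefs as in the outer bound of \cite{LN}. Pricing transmissions is Whittle's idea, and the frame-based quadratic drift follows \cite{LN}\cite{JMMM}\cite{OES}.

The paper makes two contributions. Both concern independent, positively correlated channels and independent i.i.d.\ arrivals with finite second moments.

\noindent$\bullet$ We give a self-contained proof of \cite[Prop.~1 and Cor.~1]{OES}, with the index corrected as in Section~\ref{sec:index} and stability judged along frames. The main simplification is to write off the service of every user whose threshold reaches the truncation level. Such users are granted so few transmissions that the loss fits inside the margin of the theorem. For the other users with nonempty queues, two linear equations determine the expected service in a frame up to a constant. The only outside result we use is the Foster--Lyapunov criterion.

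\noindent$\bullet$ We make the frame length explicit. At truncation level $\tau$, any $T>4\tau(\tau+1/d_{\min})$ suffices, where $d_{\min}$ is the smallest ON-to-OFF transition probability. This bound does not involve the number of users, the budget or the arrival rates.

\section{System Model}

\subsection{Channels, Queues and Policies}

A base station serves $N$ users in slotted time. Their channels $C_i[t]\in\{0,1\}$ are independent stationary Markov chains, with $p^i_{c1}=\Pr(C_i[t]{=}1\mid C_i[t{-}1]{=}c)$ and $0<p^i_{01}<p^i_{11}<1$. We set $a_i[t]=1$ if user $i$ is scheduled in slot $t$, and $a_i[t]=0$ otherwise. At the end of the slot, a scheduled user returns an ACK if $C_i[t]=1$ and a NACK if $C_i[t]=0$. If its queue is empty, a dummy packet produces the same feedback. The queues start at fixed finite values and obey
\begin{align}
q_i[t+1]=\max\{0,q_i[t]-a_i[t]C_i[t]\}+A_i[t].\label{eq:queue}
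\end{align}
The packet arrivals $A_i[t]$ are i.i.d.\ in time, with mean $\lambda_i$ and finite second moment. We take the arrival processes to be independent of each other and of the channels; their joint law is left implicit in \cite{OES}.

The class $\Phi$ consists of all policies, possibly randomized, that use past decisions, feedback and arrivals. For a budget $0<M\le N$, we require
\begin{align}
\limsup_{n\to\infty}\frac1n\E\Big[\sum_{t=0}^{n-1}\sum_{i=1}^N a_i[t]\Big]\le M.\label{eq:budget}
\end{align}

In a given window of slots, $S_i$ and $F_i$ denote the numbers of ACKs and NACKs of user $i$, and $Z_i=S_i+F_i$ is its number of transmissions. We write $|\mathbf r|=\sum_i r_i$ for a non-negative vector $\mathbf r$, and drop the user label when discussing one channel.

\subsection{Belief Values and Their Truncation}

Put $d=1-p_{11}$ and $\delta=p_{11}-p_{01}$. The belief $\pi[t]$ is the probability that $C[t]=1$, given what the scheduler knows. Before any feedback it is $b_s=p_{01}/(1-\delta)$. If state $c$ was last observed $h\ge1$ slots ago, it is $b_{c,h}$, where
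\begin{align}
b_{0,h}=b_s(1-\delta^h),\qquad b_{1,h}=b_s+(1-b_s)\delta^h.\nonumber
\end{align}
Thus $b_{0,h}<b_s<b_{1,h}\le p_{11}$. Also $\E[a[t]C[t]]=\E[a[t]\pi[t]]$ under every policy.

The policy of \cite{OES} chooses its parameters in a fictitious \emph{truncated model} with an integer level $\tau\ge1$. There, $b_{c,h}$ is replaced by $b_s$ for $h>\tau$, and a transmission succeeds with probability equal to this modified belief.

\subsection{Stability Region and Achievable Rate Region}

A queue is \emph{stable} if its length converges in distribution to a finite random variable. Under a policy with frames of length $T$, the law of $q_i[t]$ may depend on the position of $t$ in its frame. We then require convergence along $t=kT+u$ for each fixed $u$. Stability is likewise judged from the sampled queues in \cite[Sec.~IV]{OES}.

The \emph{stability region} $\bm\Lambda$ is the closure of the set of $\bm\lambda$ for which some policy obeying (\ref{eq:budget}) makes all queues stable. The \emph{achievable rate region} $\bm\Gamma$ is the closure of the set of vectors $\bm\gamma$ with
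\begin{align}
\gamma_i=\liminf_{n\to\infty}\frac1n\E\Big[\sum_{t=0}^{n-1}\pi_i[t]a_i[t]\Big]\nonumber
\end{align}
under some policy obeying (\ref{eq:budget}). The expectation equals $\E S_i$ for the first $n$ slots. Since $S_i\le Z_i$, every $\bm\gamma\in\bm\Gamma$ has $|\bm\gamma|\le M$.

\section{Index Policy for Weighted Sum-throughput}

In this section the weights are fixed and the queues play no role. We bound what any policy can obtain from one channel, count what a threshold rule obtains, and then sum over the users.

\subsection{Whittle's Index and the Belief Curve}
\label{sec:index}

Let $b(\cdot)$ interpolate linearly between the values $b(h)=b_{0,h}$, with $b(0)=0$. On $[h,h+1]$ we have $b(u)=x_h+y_hu$, where
\begin{align}
y_h=p_{01}\delta^h,\qquad x_h=b(h)-hy_h.\nonumber
\end{align}
The slopes $y_h$ decrease to $0$, so $b$ is concave. The intercepts increase from $x_0=0$ to $b_s$, because $x_h-x_{h-1}=h(y_{h-1}-y_h)>0$. Hence the numbers
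\begin{align}
W_h=\frac{x_h}{d+x_h+y_h},\qquad W_\infty=\frac{b_s}{d+b_s}\label{eq:index}
\end{align}
satisfy $0=W_0<W_1<\cdots<W_\infty<1$. The \emph{index} of a belief is $W(b_{0,h})=W_h$, and $W(\pi)=W_\infty$ for $\pi\ge b_s$.

This is the index of \cite[Eq.~(6)]{OES} with one misprint corrected. The denominator printed there for $\pi\ge b_s$ ends in $p_{11}$ instead of $p_{01}$, which contradicts the monotonicity stated and used in that paper. The value in (\ref{eq:index}) is $\lim_hW_h$, and it agrees with \cite[Lemma~2.6]{GMS}.

For real $\sigma\ge1$, define
\begin{align}
\alpha(\sigma)=\frac{d+b(\sigma)}{d\sigma+b(\sigma)},\qquad
v(\sigma)=\frac{b(\sigma)}{d\sigma+b(\sigma)}.\label{eq:rates}
\end{align}
We say that a price $w$ \emph{matches} $\sigma$ if $W_{\lceil\sigma\rceil-1}\le w\le W_{\lfloor\sigma\rfloor}$. The next lemma, proved in Appendix~\ref{app:line}, is the only optimality property of the index that we need.

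\begin{lemma}\label{lem:line}
If $w$ matches $\sigma$, then under any policy in $\Phi$ the counts in the first $n$ slots satisfy
\begin{align}
\E[S-wZ]\le n\big(v(\sigma)-w\alpha(\sigma)\big)+1/d.\nonumber
\end{align}
\end{lemma}

\subsection{Threshold Rules over a Finite Window}

Let $1\le\sigma\le\tau$ and $h=\lfloor\sigma\rfloor$. The \emph{$\sigma$-rule} transmits at beliefs above $b_{0,h}$, idles below it, and transmits with probability $h+1-\sigma$ at $b_{0,h}$. After an ACK it transmits in the next slot. After a NACK, the gap to its next transmission is $\lfloor\sigma\rfloor$ or $\lceil\sigma\rceil$, with mean $\sigma$, so that transmission succeeds with probability $b(\sigma)$. From any belief, it transmits within $\tau$ slots.

A rule is \emph{slow} if the gap after each NACK is at least $\tau$. Put
\begin{align}
K=\tau+\max_i\frac1{d_i},\qquad \bar f_i=\frac{d_i+b^i_s}{d_i\tau+b^i_s}.\nonumber
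\end{align}
The following estimates are proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Consider user $i$ in a window of $n$ slots, in the original or the truncated model. Conditionally on everything before the window, including the channel states:

\noindent(i) the $\sigma$-rule has $|\E S_i-nv_i(\sigma)|\le K$ and $|\E Z_i-n\alpha_i(\sigma)|\le K$;

\noindent(ii) a slow rule has $\E Z_i\le n\bar f_i+K$.
\end{lemma}

\noindent\textbf{Remark:} For integer $\sigma$, the long-run rates (\ref{eq:rates}) are those of \cite[Lemma~2.5]{GMS}. The uniform error $K$ takes the place of a mixing estimate.

\subsection{Performance of the Weighted Index Policy}

Given weights $\mathbf r\ge\mathbf 0$ and a budget $m\in[0,N]$, the policy $\phi_\tau(\mathbf r,m)$ of \cite{OES} has a threshold $\omega\ge0$, a marginal user $j$ and a probability $\rho$.

\smallskip
\noindent\textbf{Policy $\phi_\tau(\mathbf r,m)$:} \emph{In each slot, serve user $i$ if $r_iW^i(\pi_i[t])>\omega$, and leave it idle if $r_iW^i(\pi_i[t])<\omega$. In case of equality, serve it with probability $0$, $\rho$ or $1$ according as $i<j$, $i=j$ or $i>j$.}
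\smallskip

Let $\alpha_i^\tau$ be the long-run expected fraction of slots in which this rule would serve user $i$ in the truncated model. The parameters are chosen so that
\begin{align}
\sum_{i=1}^N\alpha_i^\tau=m,\label{eq:nominal}
\end{align}
and the rule is then run in the original model. In \cite{OES} the parameters are found by sorting the weighted indices. Our results hold for any solution of (\ref{eq:nominal}), fixed as a function of $(\mathbf r,m)$.

The margin used in \cite{OES} is\footnote{The formula displayed for $f_i$ in \cite[Lemma~3]{OES} contains a parameter $\rho$, which its proof sets to $1$. See also \cite[Eq.~(10)]{OES14}.}
\begin{align}
g(\tau)=3f(\tau),\quad f(\tau)=\sum_{i=1}^Nf_i(\tau),\quad f_i(\tau)=\alpha_i(\tau).\nonumber
\end{align}
By (\ref{eq:rates}), $1/\tau\le f_i\le1/(d_i\tau)$. Hence $f\ge N/\tau$, and $g(\tau)\to0$ as $\tau\to\infty$. The truncation level in \cite{OES} is at least
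\begin{align}
\tau_0=\Big\lceil4\max_i\max\Big\{\frac1{-\log\delta_i},\frac1{\log^2\delta_i}\Big\}\Big\rceil,\nonumber
\end{align}
which gives $\delta_i^\tau\le e^{-4}$. We need only $\delta_i^\tau\le1/5$. The next lemma, proved in Appendix~\ref{app:frame}, describes one frame.

\begin{lemma}\label{lem:frame}
Suppose that $\delta_i^\tau\le1/5$ for all $i$, that $T>4\tau K$, and that $\bm\lambda+g(\tau)\mathbf 1\le\bm\gamma$ for some $\bm\gamma\in\bm\Gamma$. Then $\eta=Tf(\tau)/4-K$ is positive. Run $\phi_\tau(\mathbf r,M-g(\tau)/2)$ for $T$ slots, with any $\mathbf r\ge\mathbf 0$. Conditionally on everything before these slots:

\noindent(i) $\sum_i\E Z_i\le MT$;

\noindent(ii) if $\mathbf r\ne\mathbf 0$, some user with $r_i>0$ is scheduled at least once;

\noindent(iii) $\sum_ir_i(\E S_i-T\lambda_i)\ge\eta|\mathbf r|$.
\end{lemma}

\section{Queue-based Index Policy over Time Frames}

We now use queue lengths as the weights. The policy is again that of \cite{OES}.

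\smallskip
\noindent\textbf{Policy $\text{Q-Index}_\tau(T,m)$:} \emph{For $k=0,1,\ldots$, run $\phi_\tau(\mathbf q[kT],m)$ in slots $kT,\ldots,(k+1)T-1$. Beliefs carry over between frames.}
\smallskip

The following proposition contains \cite[Prop.~1]{OES}, which is the case $\tau\ge\tau_0$ and $\bm\gamma=\bm\lambda+g(\tau)\mathbf 1$. Its proof is in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:main}
In the model of Section~II, with the index (\ref{eq:index}), let $\delta_i^\tau\le1/5$ for all $i$, and let
\begin{align}
T>T_0=4\tau\Big(\tau+\max_i\frac1{1-p^i_{11}}\Big).\nonumber
\end{align}
Suppose that $\bm\lambda+g(\tau)\mathbf 1\le\bm\gamma$ for some $\bm\gamma\in\bm\Gamma$. Then $\text{Q-Index}_\tau(T,M-g(\tau)/2)$ obeys (\ref{eq:budget}) and makes all queues stable: for each $u$, $\mathbf q[kT+u]$ converges in distribution as $k\to\infty$. Moreover, $\limsup_n\frac1n\sum_{t<n}\E|\mathbf q[t]|<\infty$.
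\end{proposition}

\begin{corollary}\label{cor:regions}
In the same model, $\bm\Lambda=\bm\Gamma$.
\end{corollary}

\noindent\textbf{Proof:} Let a policy $\phi$ obey (\ref{eq:budget}) and stabilize $\bm\lambda$. Over $n$ slots, $S_i\ge\sum_{t<n}A_i[t]-q_i[n]$, and $q_i[n]/n\to0$ in probability. Since $S_i\ge0$, the rate vector $\bm\gamma$ of $\phi$ satisfies $\bm\gamma\ge\bm\lambda$. At time $0$, silence each user having $\gamma_i>0$ with probability $1-\lambda_i/\gamma_i$, and give $\phi$ feedback from a simulated copy of each silenced channel. The rate vector becomes $\bm\lambda$, so $\bm\Lambda\subseteq\bm\Gamma$.

Conversely, let $\phi$ obey (\ref{eq:budget}) and have rate vector $\bm\gamma$. At time $0$, replace it with probability $\epsilon$ by the policy that serves each user with probability $M/N$ in every slot. The rates become $(1-\epsilon)\gamma_i+\epsilon Mb^i_s/N$, which exceed $(1-\epsilon)\gamma_i+g(\tau)$ for large $\tau$. Proposition~\ref{prop:main} gives $(1-\epsilon)\bm\gamma\in\bm\Lambda$. Taking closures, $\bm\Gamma\subseteq\bm\Lambda$.\hfill$\blacksquare$

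\smallskip
Throughput optimality follows. If $\bm\lambda+\epsilon\mathbf 1\in\bm\Lambda$, the proposition applies for every $\tau\ge\tau_0$ with $g(\tau)\le\epsilon$ and every $T>T_0$.

\smallskip
\noindent\textbf{Remarks:}

\noindent(1) The limit laws do not depend on the initial state. If the first frame is delayed by a uniformly random number of slots in $\{0,\ldots,T-1\}$, then $\mathbf q[t]$ itself converges in distribution, to the average of the $T$ limit laws. So Corollary~\ref{cor:regions} also holds when stability is defined without sampling.

\noindent(2) Independence of the arrivals across users is used only for the limit laws. The constraint (\ref{eq:budget}) and the backlog bound hold for any i.i.d.\ arrival vectors that have finite second moments and are independent of the channels.

\noindent(3) For the users called slow in Appendix~\ref{app:frame}, we use nothing about $\alpha_i^\tau$ except $0\le\alpha_i^\tau\le\bar f_i$. The closed forms assigned to them by the algorithm in \cite{OES} are $0$ or $(d+\beta)/(d\sigma+\beta)$ with $\sigma\ge\tau$ and $0<\beta\le b_s$. These lie in the same range, so the proof also applies when (\ref{eq:nominal}) is evaluated with them.

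\section{Conclusion}

We have reproved the throughput optimality of the queue-based index policy of \cite{OES}, for positively correlated ON/OFF channels under an average transmission constraint. A line above the belief curve bounds every policy, and two counting relations evaluate the index policy within a frame. Users beyond the truncation level need only a bound on their transmissions. The argument also shows that, for fixed channels, frames of order $\tau^2$ suffice. We have not determined whether shorter frames give the same margin.

\appendices

\section{Proof of Lemma~\ref{lem:line}}
\label{app:line}

Both sides are affine in $w$, so it suffices to treat $w=W_h$ with $h\le\sigma\le h+1$. Write $x=x_h$, $y=y_h$ and $z=p_{11}-x-y$. Here $z>0$, since $x+y\le b(h+1)<p_{11}$. For every outcome $c\in\{0,1\}$ and gap $u\ge1$,
\begin{align}
b_{c,u}\le x+yu+zc.\label{eq:line}
\end{align}
For $c=0$ this is the concavity of $b$. For $c=1$ the right side is at least $p_{11}$.

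Now $\E S$ is the expected sum of the beliefs at which transmissions occur. Bound the first of these beliefs by $1$ and the others by (\ref{eq:line}). The gaps add up to at most $n$, and the preceding outcomes add up to at most $S$. Therefore
\begin{align}
\E S\le1+x\E Z+yn+z\E S.\nonumber
\end{align}
With $D=1-z=d+x+y$ and $w=x/D$, this gives $\E[S-wZ]\le ny/D+1/d$. Finally, $b(\sigma)=x+y\sigma$ yields
\begin{align}
Dv(\sigma)-x\alpha(\sigma)=\frac{d(b(\sigma)-x)+yb(\sigma)}{d\sigma+b(\sigma)}=y,\nonumber
\end{align}
so $y/D=v(\sigma)-w\alpha(\sigma)$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:count}}
\label{app:count}

For numbers $\sigma\ge1$ and $\beta>0$, put $U=\E[S+\sigma F]$ and $V=\E[dS-\beta F]$. Then
\begin{align}
\E S=\frac{\beta U+\sigma V}{d\sigma+\beta},\qquad
\E Z=\frac{(d+\beta)U+(\sigma-1)V}{d\sigma+\beta}.\label{eq:solve}
\end{align}
By the Markov property, once the first outcome in the window is known, conditioning on the earlier past does not change the later success probabilities.

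(i) Take $\beta=b(\sigma)$. Number the slots of the window $0,\ldots,n-1$, and let the rule continue beyond it. Let $t_\ell$ and $c_\ell$ be the time and outcome of the $\ell$-th transmission. Given the history through that transmission, $t_{\ell+1}-t_\ell$ has mean $c_\ell+\sigma(1-c_\ell)$, and $c_{\ell+1}$ has mean $p_{11}c_\ell+\beta(1-c_\ell)$. The same history determines the event $\{\ell\le Z\}=\{t_\ell<n\}$. Summing over $\ell\le Z$ gives
\begin{align}
\E[t_{Z+1}-t_1]&=\E S+\sigma\E F,\nonumber\\
\E[S-c_1+c_{Z+1}]&=p_{11}\E S+\beta\E F.\nonumber
\end{align}
Since $0\le t_1<\tau$ and $n\le t_{Z+1}<n+\tau$, we get $|U-n|\le\tau$ and $|V|\le1$. By (\ref{eq:solve}), both errors are at most $\tau+1/d\le K$.

(ii) Take $\sigma=\tau$ and $\beta=b_s$. Gaps are at least $1$ after an ACK and at least $\tau$ after a NACK, so $U\le n+\tau$. In both models, the next transmission succeeds with probability at most $p_{11}$ after an ACK and at most $b_s$ after a NACK. Hence $\E S\le1+p_{11}\E S+b_s\E F$, that is, $V\le1$. The second formula in (\ref{eq:solve}) gives the claim.\hfill$\blacksquare$

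\section{Proof of Lemma~\ref{lem:frame}}
\label{app:frame}

Since $f\ge N/\tau$, we have $Tf/4>NK$, and so $\eta>0$. Since $\frac45b^i_s\le b^i_{0,\tau}\le b^i_s$,
\begin{align}
v_i(\tau)\le f_i\le\bar f_i\le\tfrac54f_i.\label{eq:fbar}
\end{align}
Write $m=M-\frac32f$. From $M\ge|\bm\gamma|\ge3f$ we get $m\ge\frac32f>\sum_i\bar f_i$.

Divide the users into three classes. In the first two, the statement about $\alpha_i^\tau$ is Lemma~\ref{lem:count} in the truncated model, with $n\to\infty$.

\noindent$\bullet$ \emph{Regular:} $\omega<r_iW^i_\tau$. The user follows a $\sigma_i$-rule, where $\sigma_i\le\tau$ and $\omega/r_i$ matches $\sigma_i$. Indeed, if $\omega/r_i=W^i_h$ for some $h\ge1$, the tie rule gives $\sigma_i\in[h,h+1]$. Otherwise $\sigma_i$ is the least $h$ with $W^i_h>\omega/r_i$. Here $\alpha_i^\tau=\alpha_i(\sigma_i)$.

\noindent$\bullet$ \emph{Slow:} $\omega\ge r_iW^i_\tau$ and $\omega>0$. The user idles at $b^i_{0,h}$ for all $h<\tau$, so its rule is slow. Here $0\le\alpha_i^\tau\le\bar f_i$.

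\noindent$\bullet$ \emph{Blind:} $\omega=r_i=0$. All beliefs are tied, so the user is served in each slot with the fixed probability $\alpha_i^\tau$.

(i) By Lemma~\ref{lem:count}, every user has $\E Z_i\le T(\alpha_i^\tau+\bar f_i)+K$. By (\ref{eq:nominal}) and (\ref{eq:fbar}), the sum is at most $T(M-f/4)+NK\le MT$.

(ii) Let $\mathbf r\ne\mathbf 0$. If $\omega=0$, each user with $r_i>0$ is regular. If $\omega>0$, no user is blind, and not all are slow because $m>\sum_i\bar f_i$. So a regular user exists. It has positive weight and is scheduled within $\tau\le T$ slots.

(iii) We may assume $\mathbf r\ne\mathbf 0$. The weight of the regular user just found exceeds $\omega$. Hence
\begin{align}
\omega\le|\mathbf r|,\qquad r_i+\omega\le|\mathbf r|\ \text{ for each slow user $i$}.\label{eq:price}
\end{align}
Put $\mu_i=v_i(\sigma_i)$ for regular users and $\mu_i=0$ for the others. By Lemma~\ref{lem:count}, $\E S_i\ge T\mu_i-K$ for all $i$.

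Take any policy obeying (\ref{eq:budget}), with counts $S_i'$ and $Z_i'$ in its first $n$ slots. We claim that, for each $i$,
\begin{align}
\frac1n\E[r_iS_i'-\omega Z_i']\le r_i\mu_i-\omega\alpha_i^\tau+\bar f_i|\mathbf r|+\frac{r_i}{nd_i}.\label{eq:user}
\end{align}
For a regular user this follows from Lemma~\ref{lem:line} with $w=\omega/r_i$. For a blind user the left side is $0$ and the right side is non-negative. For a slow user, apply Lemma~\ref{lem:line} with $\sigma=\tau$ and $w=W^i_\tau$. Since $\omega\ge r_iW^i_\tau$, the left side is at most $r_iv_i(\tau)+r_i/(nd_i)$. By (\ref{eq:fbar}) and (\ref{eq:price}),
\begin{align}
r_iv_i(\tau)+\omega\alpha_i^\tau\le(r_i+\omega)\bar f_i\le\bar f_i|\mathbf r|,\nonumber
\end{align}
which proves (\ref{eq:user}).

Sum (\ref{eq:user}) over $i$ and let $n\to\infty$, using (\ref{eq:budget}) and (\ref{eq:nominal}). The rate vector $\bm\gamma'$ of the policy satisfies
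\begin{align}
\mathbf r\cdot\bm\gamma'\le\mathbf r\cdot\bm\mu+\omega(M-m)+\tfrac54f|\mathbf r|
\le\mathbf r\cdot\bm\mu+\tfrac{11}4f|\mathbf r|.\nonumber
\end{align}
This bound passes to the closure $\bm\Gamma$, so it holds for $\bm\gamma\ge\bm\lambda+3f\mathbf 1$. Thus $\mathbf r\cdot(\bm\mu-\bm\lambda)\ge f|\mathbf r|/4$. Together with $\E S_i\ge T\mu_i-K$, this gives (iii).\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

Apply Lemma~\ref{lem:frame} in frame $k$ with $\mathbf r=\mathbf q[kT]$. Summing part (i) over the frames gives (\ref{eq:budget}).

\subsection{Lyapunov Drift}

Let $Y_i$ count the arrivals for user $i$ in the frame. By (\ref{eq:queue}), $q_i[(k+1)T]\le\max\{0,q_i[kT]-S_i\}+Y_i$. Put $L_k=\frac12\sum_iq_i[kT]^2$ and $B=\frac12\sum_i(T^2+\E Y_i^2)$. Let $\E_k$ denote expectation given everything before slot $kT$. Squaring and using part (iii),
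\begin{align}
\E_k[L_{k+1}-L_k]&\le B+\sum_iq_i[kT](T\lambda_i-\E_kS_i)\nonumber\\
&\le B-\eta|\mathbf q[kT]|.\label{eq:drift}
\end{align}
Telescoping gives $\limsup_n\frac1n\sum_{k<n}\E|\mathbf q[kT]|\le B/\eta$. Within a frame, the mean backlog grows by at most $T|\bm\lambda|$. This proves the backlog bound.

\subsection{Limiting Distribution}

We use the Foster--Lyapunov criterion in the following form \cite[Thms.~11.3.4 and 13.3.3]{MT}. Let $P$ be a Markov kernel on a countable set, $L\ge0$ a finite function, and $\mathcal D$ a set on which $L$ is bounded. Suppose that $PL-L$ is bounded above on $\mathcal D$ and is at most $-1$ elsewhere. Suppose also that some state $x^*$ is reachable from every state, that $P(x^*,x^*)>0$, and that $\inf_{x\in\mathcal D}P^n(x,x^*)>0$ for some $n$. Then, from every initial law, the chain converges in total variation to its unique stationary law.

Let $X_k$ consist of the queues $q_i[kT]$, the indices $W^i(\pi_i[kT])$ and the channel states $C_i[kT-1]$. Decisions depend on beliefs only through indices. An index becomes $W_\infty$ after an ACK and $W_1$ after a NACK. In an idle slot, $W_h$ becomes $W_{h+1}$ and $W_\infty$ is unchanged. So $X_k$ is a countable Markov chain. If $\lambda_i=0$ and queue $i$ is empty, its index affects no other coordinate, and we record it as $W^i_\infty$.

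Let $x^*$ be the state with empty queues, indices $W^i_\infty$ and all channels ON. Since $\lambda_i<1$, we have $\Pr(A_i[t]=0)>0$. A frame with no arrivals and all channels ON preserves $x^*$, so $P(x^*,x^*)>0$.

Fix integers $n_i$ with $\Pr(A_i[t]=n_i)>0$, taking $n_i\ge1$ whenever $\lambda_i>0$. Start from a state with $|\mathbf q|\le R$, where $R$ is an integer, and put $n=1+R+\sum_in_i$. Consider the event that, for $n$ frames, all channels are ON and the only arrivals are $n_i$ packets for each user $i$ in the first slot. Its probability has a positive lower bound that is the same for all such starting states. On this event, Lemma~\ref{lem:frame}(ii) shows that each frame that begins with a nonzero backlog delivers a packet. Hence all queues are empty after $n$ frames. During these frames, each user with $\lambda_i>0$ has returned an ACK and no NACK. The chain is therefore at $x^*$.

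Thus $x^*$ is reachable from every state, uniformly on each set $\{|\mathbf q|\le R\}$. By (\ref{eq:drift}), the criterion applies with $L=\frac12\sum_iq_i^2$ and $\mathcal D=\{|\mathbf q|\le\lceil(B+1)/\eta\rceil\}$. So the law of $X_k$ converges in total variation. The law of $\mathbf q[kT+u]$ is its image under a kernel that does not depend on $k$, and it converges as well.\hfill$\blacksquare$

\end{document}
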